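# An Elementary Proof of the Two-Basin Theorem for Learning Under AI Delegation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who hands tasks to an AI practices less, and weaker skill makes further delegation attractive. Huang and Vishnoi model this feedback by a planar differential equation. Their main theorem says that the stable manifold of an interior saddle is an increasing differentiable graph, which separates a high-skill basin from a low-skill basin. We give a short proof of the full theorem. One derivative identity classifies all trajectories, connectedness produces the separating curve, and the mean value theorem gives its tangent at the saddle. A second identity then determines the basins. The proof needs no stable manifold theorem, comparison principle, or Poincaré–Bendixson theory.

## Contents

1. Introduction
2. Model
3. Theoretical results
4. Model extensions and robustness
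5. Omitted proofs from Section 3
6. Conclusions, limitations, and future work

## 1 Introduction

AI assistance affects both the work a person produces today and the skill that person retains for tomorrow. Huang and Vishnoi [5, 6] describe this with two variables. Skill grows with practice and fades without it, while delegation grows whenever the AI outperforms the learner.

Their central result, Theorem 3.2 in both versions of their paper, says that one increasing curve decides the outcome. Learners who start below it master the task, and learners who start above it end in full reliance. This is a global statement, and its existing proofs draw on several general theorems about dynamical systems. *Can the two-basin picture be read directly from the equations?*

**Related work.** We know of two earlier proofs. The one in [5] uses the stable manifold theorem, a comparison lemma proved by Euler discretization, and the convergence of all trajectories. Convergence is stated in [5, Theorem 5.2], although the argument printed there covers only existence, uniqueness, and invariance.

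The revised proof, outlined in [6, Section 3.2], continues the local stable manifold backward and controls its limit sets with the Bendixson–Dulac criterion. It identifies this manifold with the basin boundary, applies Kamke's comparison theorem to obtain a graph, and finally excludes vertical tangents.

Our argument draws on classical ideas. Solutions of planar cooperative or competitive systems are eventually monotone; see Hirsch [3] and Hofbauer and Sigmund [4]. Lemma 3.3 is a direct form of that fact for this model. Finding an orbit between two open sets of escaping orbits is the shooting method, an elementary case of Ważewski's principle [9]. Proving uniqueness from a growing vertical gap is the idea of the antifunnel theorem of Hubbard and West [7]. Our tangent computation uses the upper- and lower-limit form of l'Hôpital's rule.

Similar phase portraits occur in other competitive systems. Iida et al. [2] work with the Lotka–Volterra separatrix as a graph. Guilberteau, Pouchol, and Pouradier Duteil [1, Proposition 1] place the stable set of a saddle on a monotone curve, using comparison and a growing weighted gap. Sontag [8] deduces bistability of a two-gene model from planar convergence and the stable manifold theorem. We use none of these results as an input.

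**Our contributions.** The theorem is due to Huang and Vishnoi. What we add is a simpler proof.

- *One classification of trajectories.* A single identity gives convergence, the monotonicity of the boundary, its endpoints, and the absence of vertical tangents away from the saddle (Lemma 3.3). The earlier proofs treat these separately.
- *No invariant manifold theory.* We construct the whole curve at once and differentiate it at the saddle by hand.
- *No comparison principle.* The distance from the curve, measured in log-odds of delegation, never decreases. This identifies the stable manifold and both basins together.

## 2 Model

**Dynamics.** Let $\theta\in[0,1]$ be the learner's skill and $p\in[0,1]$ the delegation level. Fix an AI skill $a\in(0,1)$, written $\theta_a$ in [5], and rates $\kappa,\Delta>0$. The system, which is ODE (3) of [5], is

$$
\begin{aligned}
\dot\theta&=\theta(1-\theta)\big((1-p)(1-\theta)-\Delta p\theta\big),\\
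\dot p&=\kappa p(1-p)\big((1-\theta)^2-(1-a)^2\big).
\end{aligned}\tag{1}
$$

It factors as

$$
\dot\theta=A(\theta)\,\big(h(\theta)-p\big),\qquad \dot p=p(1-p)\,B(\theta)\,(a-\theta),\tag{2}
$$

where

$$
A(\theta)=\theta(1-\theta)(1-\theta+\Delta\theta),\qquad B(\theta)=\kappa(2-a-\theta),\qquad h(\theta)=\frac{1-\theta}{1-\theta+\Delta\theta}.
$$

On $(0,1)$ we have $A,B>0$, $0<h<1$, and $h'=-\Delta/(1-\theta+\Delta\theta)^2<0$. The only interior equilibrium is therefore

$$
S=(a,b),\qquad b:=h(a)=\frac{1-a}{1-(1-\Delta)a}.
$$

**Boundary behavior.** The corners of the square are equilibria, and each edge is invariant. By the signs in (2), the open left and top edges flow to $(0,1)$, and the open bottom and right edges flow to $(1,0)$.

**Standard facts.** We use existence, uniqueness, and continuous dependence on initial conditions for $C^1$ vector fields. By uniqueness, an interior solution never meets the boundary, so it exists for all $t\in\mathbb R$. If both coordinates are monotone as $t\to+\infty$, or as $t\to-\infty$, then the solution converges. Its limit is an equilibrium, since a bounded solution cannot have a nonzero limiting velocity.

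## 3 Theoretical results

We first record the types of the equilibria.

**Theorem 3.1 (Equilibria of ODE (1); [5, Theorem 3.1]).** *The equilibria are the four corners and $S$. The corners $(1,0)$ and $(0,1)$ are asymptotically stable relative to the square, $(0,0)$ and $(1,1)$ are unstable nodes, and $S$ is a hyperbolic saddle.*

The *stable manifold* of $S$ is the set of states whose trajectories converge to $S$. The main theorem describes this set and the fate of the states on either side.

**Theorem 3.2 (Two basins; [5, Theorem 3.2]).** *There is a continuous function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$, which is $C^1$ with $\psi'>0$ on $(0,1)$, and whose graph over $(0,1)$ is the stable manifold of $S$. For every initial state $(\theta_0,p_0)\in[0,1]^2$:*

- *if $p_0>\psi(\theta_0)$, the trajectory converges to $(0,1)$;*
- *if $p_0<\psi(\theta_0)$, the trajectory converges to $(1,0)$.*

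This is slightly stronger than the statements in [5, 6], which ask only that $\psi$ be monotone and differentiable.

### 3.1 Overview of the proofs

Both proofs use one lemma. Define the open sets

$$
L=\{(\theta,p)\in(0,1)^2:\ \theta<a,\ p>h(\theta)\},\qquad
H=\{(\theta,p)\in(0,1)^2:\ \theta>a,\ p<h(\theta)\}.
$$

In $L$, skill falls and delegation rises. In $H$, the opposite happens.

**Lemma 3.3 (Four types of trajectory).** *Each nonconstant interior trajectory, taken over all $t\in\mathbb R$, is of exactly one of these types:*

1. *it meets $L$ and converges to $(0,1)$;*
2. *it meets $H$ and converges to $(1,0)$;*
3. *it runs from $(0,0)$ to $S$, with $\dot\theta>0$ and $\dot p>0$ at all times;*
4. *it runs from $(1,1)$ to $S$, with $\dot\theta<0$ and $\dot p<0$ at all times.*

**To Theorem 3.1.** Linearization handles the sources and the saddle. The two sinks are not hyperbolic, so we trap trajectories in small rectangles around them.

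**To Theorem 3.2.** Types 1 and 2 are open conditions, so connectedness forces types 3 and 4 to occur. We choose one trajectory of each of these last two types and join them at $S$ to define $\psi$. After checking differentiability at the joint, we show that every other trajectory moves away from this graph in log-odds. No separate uniqueness argument is needed.

## 4 Model extensions and robustness

The proofs of Lemma 3.3 and Theorem 3.2 do not use the formulas for $A$, $B$, and $h$. They use a $C^1$ vector field of the form (2), with $A,B$ continuous and $h$ of class $C^1$ on $(0,1)$, together with the signs and boundary behavior listed in Section 2.

**Power losses.** Replace the squared loss by $(1-\theta)^z$ with $z\ge1$. Bistability is reported for this case as an observation in [6, Section 4]. After constants are absorbed into time, $\kappa$, and $\Delta$, the system is

$$
\dot\theta=\theta(1-\theta)\big((1-p)(1-\theta)^{z-1}-\Delta p\theta\big),\qquad
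\dot p=\kappa p(1-p)\big((1-\theta)^z-(1-a)^z\big).
$$

It has the form (2) with

$$
A=\theta(1-\theta)\big((1-\theta)^{z-1}+\Delta\theta\big),\qquad
B=\kappa\,\frac{(1-\theta)^z-(1-a)^z}{a-\theta},\qquad
h=\frac{1}{1+\Delta\theta(1-\theta)^{1-z}},
$$

where $B(a):=\kappa z(1-a)^{z-1}$. All the listed properties hold, so Theorem 3.2 is valid for every $z\ge1$.

## 5 Omitted proofs from Section 3

### 5.1 Proof of Theorem 3.1: equilibria of ODE (1)

*Proof.* The equilibria were located in Section 2. The Jacobian is $\operatorname{diag}(1,\kappa a(2-a))$ at $(0,0)$ and $\operatorname{diag}(\Delta,\kappa(1-a)^2)$ at $(1,1)$, so these are unstable nodes. At $S$ its determinant is $-b(1-b)A(a)B(a)<0$, so $S$ is a hyperbolic saddle.

For $0<\varepsilon<a$, the rectangle $[0,\varepsilon)\times(h(\varepsilon),1]$ is forward invariant, because $\dot p\ge0$ in it and $\dot\theta<0$ on its right side. Every trajectory converges to an equilibrium, by Lemma 3.3 and the boundary behavior. The only equilibrium in the closure of the rectangle is $(0,1)$. These rectangles shrink to $(0,1)$ as $\varepsilon\to0$, which proves asymptotic stability. For $(1,0)$, use $(1-\varepsilon,1]\times[0,h(1-\varepsilon))$ with $0<\varepsilon<1-a$. ∎

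### 5.2 Proof of Theorem 3.2: two basins

*Proof.* We construct $\psi$, differentiate it at $a$, and identify the basins.

**Construction of the curve.** Let $U_L$ and $U_H$ be the sets of interior states whose trajectories meet $L$ and $H$, respectively. They are open by continuous dependence and disjoint by Lemma 3.3.

A state $(a,p)$ with $b<p<1$ has $\dot\theta<0$ and enters $L$ immediately. Likewise, a state $(a,p)$ with $0<p<b$ enters $H$. Being open, $U_L$ and $U_H$ therefore both meet each of the rectangles $(0,a)\times(0,1)$ and $(a,1)\times(0,1)$. Each rectangle is connected, so it contains a state outside $U_L\cup U_H$. By Lemma 3.3, this gives a trajectory of type 3 in the first rectangle and one of type 4 in the second.

These two trajectories are $C^1$ graphs over $(0,a)$ and $(a,1)$, with slope $\dot p/\dot\theta>0$. Together with their endpoints, they form the graph of a continuous, strictly increasing function $\psi$ with $\psi(0)=0$, $\psi(a)=b$, and $\psi(1)=1$. By (2),

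$$
\psi'\,A\,(h-\psi)=\psi(1-\psi)\,B\,(a-\theta)\qquad\text{on }(0,1)\setminus\{a\}.\tag{3}
$$

**Differentiability at the saddle.** For $\theta\in(0,1)\setminus\{a\}$, define the positive quantities

$$
m=\frac{\psi-b}{\theta-a},\qquad k=\frac{h-b}{a-\theta},\qquad c=\frac{\psi(1-\psi)B}{A}.
$$

Since $h-\psi=(k+m)(a-\theta)$, equation (3) reads

$$
\psi'=\frac{c}{k+m}.\tag{4}
$$

As $\theta\to a$, we have $k\to k_0:=-h'(a)>0$, and $c$ tends to some $c_0>0$. Let $m_-\le m_+$ be the two-sided lower and upper limits of $m$ at $a$, taken in $[0,\infty]$. By the mean value theorem, $m(\theta)=\psi'(\xi)$ for some $\xi$ strictly between $\theta$ and $a$. Hence (4) gives

$$
m_+\le\frac{c_0}{k_0+m_-}<\infty,\qquad m_-\ge\frac{c_0}{k_0+m_+}>0.
$$

Clearing denominators,

$$
k_0m_++m_+m_-\ \le\ c_0\ \le\ k_0m_-+m_+m_-.
$$

Thus $m_+=m_-$. So $\psi'(a)$ exists, is positive, and equals $c_0/(k_0+\psi'(a))$. By (4), $\psi'$ is continuous at $a$. Equation (3) now also holds at $a$, where both sides vanish.

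**The two basins.** On the open square, define the log-odds gap

$$
V=\log\frac{p}{1-p}-\log\frac{\psi(\theta)}{1-\psi(\theta)}.
$$

Differentiate along a trajectory and use (3) to replace $B(a-\theta)$:

$$
\dot V=B\,(a-\theta)-\frac{\psi'A}{\psi(1-\psi)}\,(h-p)=\frac{\psi'A}{\psi(1-\psi)}\,(p-\psi).\tag{5}
$$

The right side has the sign of $V$, so $V^2$ is nondecreasing.

Suppose an interior state has $p_0>\psi(\theta_0)$. Then $V(t)\ge V(0)>0$ for all $t\ge0$. The trajectory cannot converge to $S$, where $V$ is continuous and zero. It cannot converge to $(1,0)$, since $p(t)>\psi(\theta(t))$ and $\psi(1)=1$. By Lemma 3.3, it converges to $(0,1)$.

If instead $p_0<\psi(\theta_0)$, then $V(t)\le V(0)<0$. This excludes $S$ and, since $\psi(0)=0$, also $(0,1)$. The limit is therefore $(1,0)$.

A boundary state above the graph lies on the left or top edge and flows to $(0,1)$. A boundary state below it lies on the bottom or right edge and flows to $(1,0)$. Finally, the interior states on the graph converge to $S$ by construction, and its two endpoints are fixed. Hence the graph over $(0,1)$ is exactly the stable manifold of $S$. ∎

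### 5.3 Proof of Lemma 3.3: four types of trajectory

*Proof.* Put $w=(a-\theta)(h(\theta)-p)$. In the open square, $w$ has the sign of $\dot\theta\,\dot p$, and $\{w<0\}=L\cup H$. By (2),

$$
\dot w=Ah'\,w-A\,(h-p)^2-p(1-p)\,B\,(a-\theta)^2.\tag{6}
$$

A nonconstant trajectory avoids $S$, so the two squares never vanish together. Thus $\dot w<0$ whenever $w=0$.

**Case 1: $w(t_0)\le0$ for some $t_0$.** Then $w<0$ just after $t_0$. It stays negative, because a first return to zero would require $\dot w\ge0$. So after $t_0$ the trajectory stays in one of the disjoint open sets $L$ and $H$.

In $L$, $\theta$ decreases and $p$ increases. The limit is an equilibrium with $\theta<a$ and $p>0$, hence $(0,1)$. In $H$, $\theta$ increases and $p$ decreases. The limit has $\theta>a$ and $p<1$, hence is $(1,0)$.

**Case 2: $w>0$ for all $t\in\mathbb R$.** Then $a-\theta$ has a constant sign, which $\dot\theta$ and $\dot p$ share.

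If the sign is positive, the forward limit has $0<\theta\le a$, so it is $S$. The backward limit has $\theta<a$ and $p<1$, so it is $(0,0)$.

If the sign is negative, the forward limit has $a\le\theta<1$, so it is $S$. The backward limit has $\theta>a$ and $p>0$, so it is $(1,1)$.

The four types are distinguished by their limits, so they are mutually exclusive. ∎

## 6 Conclusions, limitations, and future work

The two-basin theorem rests on two features of the model. By (6), once skill and delegation move in opposite directions, they do so forever. By (5), a learner who starts off the boundary never gets closer to it in log-odds. The second fact holds because the drift of those log-odds depends on skill alone.

We have not revisited the results of [5] on parameter dependence or performance crossing times. The argument is also planar, since it tracks the product of two velocities. It would be interesting to find a proof of similar length for the multi-skill model of [6], where the boundary is a surface.

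## References

[1] Jules Guilberteau, Camille Pouchol, and Nastassia Pouradier Duteil. Monostability and bistability of biological switches. arXiv:2104.04227, 2021.

[2] M. Iida, T. Muramatsu, H. Ninomiya, and E. Yanagida. Diffusion-induced extinction of a superior species in a competition system. *Japan Journal of Industrial and Applied Mathematics*, 15:233–252, 1998.

[3] Morris W. Hirsch. Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. *SIAM Journal on Mathematical Analysis*, 16:423–439, 1985.

[4] Josef Hofbauer and Karl Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[5] Lingxiao Huang and Nisheeth K. Vishnoi. The geometry of learning under AI delegation. Cowles Foundation Discussion Paper 2499, March 2026.

[6] Lingxiao Huang and Nisheeth K. Vishnoi. Path dependence under adaptive AI delegation. arXiv:2603.02950, 2026. Revised version of [5].

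[7] John H. Hubbard and Beverly H. West. *Differential Equations: A Dynamical Systems Approach*, Parts I and II. Springer, 1991 and 1995.

[8] Eduardo D. Sontag. A note on bistability of a two-gene competitive system. arXiv:2609.27270, 2026.

[9] Tadeusz Ważewski. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique*, 20:279–313, 1947.
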